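# A Short Proof of the Convergence Rate of the Smooth kNN Local Linear Estimator of the Conditional Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almanjahie, Chikr Elmezouar, Laksaci and Rachdi stated a pointwise almost complete convergence rate for the smooth kNN local linear estimator of a conditional distribution function, for algebraically mixing functional data. We give a short proof whose only imported result is the covariance inequality for bounded mixing variables. It uses no Fuk–Nagaev inequality, no coupling and no derivative of the kernel. Two hypotheses of the printed statement need repair: the summability condition must be rescaled, and the response must have enough mass near the evaluation point. With these repairs, and with the limit in the small ball condition understood to be finite, we obtain the full rate. We also show why repairs are unavoidable.

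**Keywords:** functional mixing data; almost complete convergence (a.co.); local linear fitting; conditional distribution function; k nearest neighbors (kNN)

## 1. Introduction

Local linear fitting is a standard alternative to kernel averaging, and Barrientos-Marín et al. [1] adapted it to functional covariates. Almanjahie et al. [2] used it to estimate the conditional cumulative distribution function (CCDF) of a functional time series, choosing both bandwidths by nearest neighbors. Their main theorem bounds the error by two bias terms and a stochastic term $\sqrt{\tau_n\log n}$, where $\tau_n$ is the variance of a kernel average of the covariates.

A proof has three obstacles to overcome. The data are dependent, both bandwidths are random, and $\tau_n$ does not involve the responses.

### 1.1. Related Works

The closest work is [2], and we know no other proof of its theorem. It relies on the Fuk–Nagaev inequality for mixing sequences [3,4], on a bias lemma of Laksaci et al. [5], and on a supplementary file, which we have not seen. A related estimator appears in the note [6], and the conditional density for independent data is treated in [7]. More recently, Matsuoka and Torrent [8] studied functional local linear regression under mixing with a deterministic bandwidth, and Gao et al. [9] studied the kNN radius under mixing.

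Several of our devices are classical. Trapping a kNN radius between deterministic radii is the method of Burba et al. [10]. Passing through a bound that is uniform in the bandwidth is as in Kara et al. [11], and our grid is that of the Glivenko–Cantelli theorem. The concentration step combines Bernstein's alternating blocks with the usual exponential martingale; see Wintenberger [12] for related Laplace transform arguments on blocks.

### 1.2. Contribution

We prove the rate of [2] under conditions (2)–(8) below. These require algebraic mixing, a regular small ball function, a monotone kernel, a Hölder CCDF, enough mass of the response near $y$, and a summability condition. Remark 1 lists the differences from the printed hypotheses.

One maximal inequality, proved directly, handles the dependence. The other obstacles are removed by monotonicity.

- A function lying between zero and the kernel inherits the variance bound of the kernel. This is why $\tau_n$ also controls sums that involve the responses.
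- The kernel weights increase with the bandwidth, so a finite grid controls the first random bandwidth.
- The error made by smoothing an indicator increases with the bandwidth, so one deterministic function controls the second.

### 1.3. Organization

Section 2 defines the estimator and the dependence framework. Section 3 contains the theorem and its complete proof. Section 4 discusses the hypotheses and some particular cases, and Section 5 concludes.

## 2. Methodology

### 2.1. The CCDF and Its kNN Local Linear Estimator

Let $Z_i=(X_i,Y_i)$ be a strictly stationary sequence distributed as $(X,Y)$, with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable metric space. Fix $x\in\mathcal F$ and $y\in\mathbb R$. Write $F(\cdot|\cdot)$ for the CCDF, $D=d(X,x)$ and $D_i=d(X_i,x)$.

Let $k=k_n$ and $l=l_n$ be positive integers with $k/n\to0$ and $l/n\to0$. Let $\hat h$ be the $k$th smallest of $D_1,\dots,D_n$, and let $\hat\ell$ be the $l$th smallest of $|Y_1-y|,\dots,|Y_n-y|$. Given a kernel $K$ and a distribution function $H$, the estimator is the intercept of the weighted least squares line:

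$$
\tilde F(y|x)=\frac{\sum_{i,j=1}^n\beta_{ij}\,H\big((y-Y_j)/\hat\ell\big)}{\sum_{i,j=1}^n\beta_{ij}},\qquad
\beta_{ij}=D_i(D_i-D_j)K(D_i/\hat h)K(D_j/\hat h).\tag{1}
$$

We set $0/0=0$. If $\hat\ell=0$, we read $H((y-Y_j)/\hat\ell)$ as $\mathbf 1_{\{Y_j\le y\}}$.

A statement holds *a.co.* if the probabilities that it fails are summable in $n$. We write $T_n=O_{a.co.}(t_n)$ if $|T_n|\le Ct_n$ a.co. for some $C$. The positive constants $c,C$ do not depend on $n$, and $n$ is always taken large.

### 2.2. Functional Time Series Framework

We assume that the strong mixing coefficients of $(Z_i)$ satisfy

$$
\sum_m m^a\alpha(m)<\infty\quad\text{for some }a>2,\tag{2}
$$

and we put $\alpha(0)=1$. Let $\phi(r)=\mathbb P(D<r)$. So that $\phi^{-1}$ is defined, we assume that

$$
\phi\text{ is continuous and strictly increasing on some interval }[0,r^*],\ r^*>0.\tag{3}
$$

We also assume that, for some $\lambda>1$,

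$$
\lim_{r\to0}\frac{\phi(\lambda r)}{\phi(r)}=\rho\in(1,\infty).\tag{4}
$$

For the response, we assume that there is $c_0>0$ with

$$
\mathbb P(|Y-y|\le s)\ge c_0s\quad\text{for all small }s>0.\tag{5}
$$

This holds if $Y$ has a density that is continuous and positive at $y$.

The following covariance inequality is the only result on mixing that we use.

**Lemma 1** (see [13,14])**.** *There is an absolute constant $C_0$ with the following property. Let $\xi,\eta$ be random vectors in a Euclidean space of any dimension, with $|\xi|\le A$ and $|\eta|\le B$. If $\xi$ is measurable for $\mathcal A=\sigma(Z_i:i\le t)$ and $\eta$ for $\sigma(Z_i:i\ge t+m)$, then*

$$
|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le C_0AB\,\alpha(m).
$$

*In particular, taking for $\xi$ the unit vector along $\mathbb E[\eta|\mathcal A]-\mathbb E\eta$,*

$$
\mathbb E\big|\mathbb E[\eta|\mathcal A]-\mathbb E\eta\big|\le C_0B\,\alpha(m).
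$$

## 3. Results: The Almost Complete Convergence Rate

We assume that

$$
K\text{ is nonincreasing on }[0,\infty),\text{ positive on }[0,1)\text{ and zero on }(1,\infty),\tag{6}
$$

and we normalize $K(0)=1$. We assume that $F(\cdot|x)$ has a continuous density and that, for $x_1,x_2$ near $x$ and all real $y_1,y_2$,

$$
|F(y_1|x_1)-F(y_2|x_2)|\le C\big(d(x_1,x_2)^{b_1}+|y_1-y_2|^{b_2}\big),\qquad b_1,b_2>0.\tag{7}
$$

Fix any $\theta,\theta'\in(0,1)$. Put $h=\phi^{-1}(k/(\theta n))$, $h'=\phi^{-1}(\theta'k/n)$ and

$$
\tau_n=\max_{j\in\{0,1\},\ r\in\{h,h'\}}\operatorname{Var}\Big[\frac1{n\phi(r)}\sum_{i=1}^nD_i^jK(D_i/r)\Big].
$$

The last condition is that, for some real number $\kappa$,

$$
\sum_n n\,(k^2\tau_n)^{-(a+1)/2}(\log n)^\kappa<\infty.\tag{8}
$$

**Remark 1.** These conditions compare with those of [2] as follows.

- Conditions (2), (4), (6) and (7) are contained in the conditions of [2] with the same numbers, the limit in (4) being read as finite. The continuous density is a standing assumption there, and (3) is implicit in the use of $\phi^{-1}$.
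- Condition (5) is not listed in [2], although the choice there of deterministic bounds of order $l/n$ for $\hat\ell$ presupposes it. It cannot be dropped (Example 1). In line with that choice, we read the first bias term of [2] as $(l/n)^{b_2}$.
- Condition (8) is the summability condition of [2] with its scaling corrected and any power of the logarithm allowed. The printed version can never hold (Section 4.2).
- We do not need the local expansion, the joint small ball condition or the integral condition on the kernel assumed in [2]. We need one moment of $H$ instead of two.

**Theorem 1.** *Under conditions (2)–(8), if $\int|t|\,dH(t)<\infty$, then*

$$
|\tilde F(y|x)-F(y|x)|=O\big((l/n)^{b_2}\big)+O\big(\phi^{-1}(k/n)^{b_1}\big)+O_{a.co.}\big(\sqrt{\tau_n\log n}\big).
$$

*The first term can be improved to $O(l/n)$.*

The proof rests on four lemmas, all under the conditions of Theorem 1. Put

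$$
p=\phi(h)=\frac{k}{\theta n},\qquad v=k^2\tau_n,\qquad w=np^{a/(a+1)},\qquad\varepsilon=\sqrt{\tau_n\log n}.
$$

The letters $f,g$ denote nonrandom measurable functions of $(X,Y)$ with values in $[0,1]$, which may depend on $n$. We write $f_i=f(Z_i)$ and

$$
\nu(f)=\sum_{i=1}^n(f_i-\mathbb Ef),\qquad\Gamma(f)=\sum_{i,j=1}^n|\operatorname{Cov}(f_i,f_j)|.
$$

**Lemma 2.**

*(i) $\Gamma(f)\le Cn(\mathbb Ef)^{a/(a+1)}$ for every $f$, and $v\le Cw$.*

*(ii) $\Gamma(f)\le Cv$ whenever $f\le K(D/h)$, and $v\ge ck$.*

*(iii) $v\ge n^{1/(a+1)}$ and $w\log n=o(k^2)$. In particular $\varepsilon\to0$.*

**Lemma 3.** *Let $cv\le V\le Cn$, and let $\mathcal G$ be a family of $N\le\lceil\sqrt V\rceil$ functions with $\Gamma(f)\le CV$. Then*

$$
\max_{f\in\mathcal G}|\nu(f)|=O_{a.co.}\big(\sqrt{V\log n}\big).
$$

**Lemma 4.** *For every $g$,*

$$
\sup_{0<r\le h}\big|\nu\big(K(D/r)\,g\big)\big|=O_{a.co.}(k\varepsilon).
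$$

**Lemma 5.** *Let $s=(l/n+\varepsilon)/c_0$. There is a constant $\delta>0$ such that $\delta h\le\phi^{-1}(k/n)$ and, a.co.,*

$$
\delta h\le\hat h\le h\quad\text{and}\quad\hat\ell\le s.
$$

**Proof of Theorem 1.** Put

$$
u=\min(D/h,1),\qquad I=\mathbf 1_{\{Y\le y\}},\qquad G=\big|H((y-Y)/s)-I\big|.
$$

We work on the event where Lemma 5 holds and Lemma 4 holds for $g=1,u,u^2,I,uI,G$. Since Lemma 4 is uniform in $r$, we may bound means for nonrandom $r\in[\delta h,h]$ and then substitute $r=\hat h$, at a cost of $O(k\varepsilon)$. Let

$$
S_j=\sum_{i=1}^nK(D_i/\hat h)u_i^j,\qquad
e_j=\sum_{i=1}^nK(D_i/\hat h)u_i^j\Big(H\big((y-Y_i)/\hat\ell\big)-F(y|x)\Big).
$$

Provided the denominator is not zero, (1) reads

$$
\tilde F(y|x)-F(y|x)=\frac{S_2e_0-S_1e_1}{S_0S_2-S_1^2}.\tag{9}
$$

*The denominator.* The means $\bar S_j(r)=n\mathbb E[K(D/r)u^j]$ are at most $np=k/\theta$. If $(D',u')$ is an independent copy of $(D,u)$, then

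$$
\bar S_0(r)\bar S_2(r)-\bar S_1(r)^2=\frac{n^2}2\,\mathbb E\big[K(D/r)K(D'/r)(u-u')^2\big].
$$

Consider the event $\{D<r/\lambda^3,\ r/\lambda^2\le D'<r/\lambda\}$. By (4), its probability is at least $cp^2$, uniformly for $r\in[\delta h,h]$. On it, both kernel factors are at least $K(1/\lambda)$, and $u'-u\ge\delta(\lambda^{-2}-\lambda^{-3})$. So the last display is at least $ck^2$. Since $S_j=\bar S_j(\hat h)+O(k\varepsilon)$ and $\varepsilon\to0$,

$$
0\le S_j\le Ck,\qquad S_0S_2-S_1^2\ge ck^2.\tag{10}
$$

*The numerator.* As $H$ is nondecreasing and $\hat\ell\le s$, we have $|H((y-Y_i)/\hat\ell)-I_i|\le G_i$. Hence, for $j=0,1$,

$$
|e_j|\le\Big|\sum_iK(D_i/\hat h)u_i^j\big(I_i-F(y|x)\big)\Big|+\sum_iK(D_i/\hat h)G_i.\tag{11}
$$

The density of $F(\cdot|x)$ is bounded near $y$, so $|F(y+t|x)-F(y|x)|\le C|t|$ for all $t$. Also $H((y-Y)/s)=\int\mathbf 1_{\{Y\le y-st\}}\,dH(t)$. On $\{D\le h\}$, condition (7) therefore gives $|\mathbb E[I|X]-F(y|x)|\le Ch^{b_1}$ and

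$$
\mathbb E[G|X]\le\int|F(y-st|X)-F(y|X)|\,dH(t)\le C(h^{b_1}+s).
$$

With a nonrandom $r\le h$ in place of $\hat h$, both sums in (11) thus have mean $O(k(h^{b_1}+s))$. It follows that $|e_j|\le Ck(h^{b_1}+s+\varepsilon)$.

Inserting this bound and (10) in (9), we obtain

$$
|\tilde F(y|x)-F(y|x)|\le C\big(l/n+h^{b_1}+\varepsilon\big).
$$

Finally, $h\le\phi^{-1}(k/n)/\delta$. Moreover $b_2\le1$, because $F(\cdot|x)$ is not constant, so $l/n\le(l/n)^{b_2}$. ∎

**Proof of Lemma 2.** Since $\alpha$ is nonincreasing, (2) gives $\alpha(m)\le Cm^{-a-1}$. Splitting the sum at $m=t^{-1/(a+1)}$ yields

$$
\sum_{m\ge0}\min(t,\alpha(m))\le Ct^{a/(a+1)},\qquad0<t\le1.\tag{12}
$$

(i) By Lemma 1, $|\operatorname{Cov}(f_i,f_j)|\le C\min(\mathbb Ef,\alpha(|i-j|))$, and (12) gives the first claim. The summands in $\tau_n$ lie in $[0,1]$ and have mean at most $p$, while $n\phi(h)$ and $n\phi(h')$ are constant multiples of $k$. Hence $v\le Cw$.

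(ii) Let $U=K(D/h)$. If $f\le U$, then $\mathbb Ef\le\mathbb EU\le p$, so

$$
|\operatorname{Cov}(f_i,f_j)|\le\mathbb E[U_iU_j]+p^2\le\operatorname{Cov}(U_i,U_j)+2p^2.
$$

Both covariances are $O(\alpha(|i-j|))$ by Lemma 1. Therefore

$$
|\operatorname{Cov}(f_i,f_j)|\le\operatorname{Cov}(U_i,U_j)+C\min\big(p^2,\alpha(|i-j|)\big).
$$

Summing and using (12), we get

$$
\Gamma(f)\le\operatorname{Var}\Big(\sum_iU_i\Big)+Cnp^{2a/(a+1)}\le v/\theta^2+o(k).
$$

For $f=U$, the diagonal terms alone give $\Gamma(U)\ge n\big(K(1/\lambda)^2\phi(h/\lambda)-p^2\big)\ge ck$. Thus $v\ge ck$, and then $\Gamma(f)\le Cv$.

(iii) The general term of (8) tends to zero, so $n^2\le v^{a+1}(\log n)^{-2\kappa}$. This gives $v\ge n^{1/(a+1)}$. Since $w^{a+1}=n(k/\theta)^a$ and $v\le Cw$,

$$
(w/k^2)^a=\theta^{-2a}n^2w^{-a-2}\le Cn^2v^{-a-2}\le C(\log n)^{-2\kappa}/v.
$$

So $w/k^2$ is bounded by a negative power of $n$, and $\varepsilon^2\le Cw\log n/k^2\to0$. ∎

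**Proof of Lemma 3.** Let $q=\lceil\sqrt{V/\log n}\,\rceil$. Since $V/\log n\to\infty$, we have $q\log n\le2\sqrt{V\log n}$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last one possibly shorter. We treat the odd blocks $J_1,J_2,\dots$; the even blocks are handled in the same way.

Let $\mathcal A_j$ be generated by the observations up to the end of $J_j$, with $\mathcal A_0$ trivial. For each $f\in\mathcal G$ and each sign, put

$$
B_j=\pm\frac1q\sum_{i\in J_j}(f_i-\mathbb Ef),\qquad\mu_j=\mathbb E[e^{B_j}|\mathcal A_{j-1}],\qquad M=\prod_j\frac{e^{B_j}}{\mu_j}.
$$

Then $|B_j|\le1$, and $\mathbb EM=1$ by successive conditioning. Let $\Delta_j$ be the maximum of $|\mu_j-\mathbb Ee^{B_j}|$ over the $2N$ choices. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\log\mu_j\le\mu_j-1\le\mathbb EB_j^2+\Delta_j$. Hence

$$
\sum_jB_j\le\log M+\frac{\Gamma(f)}{q^2}+\sum_j\Delta_j.\tag{13}
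$$

By Markov's inequality, $\log M\le2\log n$ for all $2N$ choices, except with probability at most $2Nn^{-2}\le Cn^{-3/2}$. The second term of (13) is at most $C\log n$.

For the third term, apply Lemma 1 to the vector of the $2N$ variables $e^{B_j}$, whose norm is at most $e\sqrt{2N}$. This gives

$$
\mathbb P\Big(\sum_j\Delta_j>1\Big)\le\sum_j\mathbb E\Delta_j\le C\,\frac nq\sqrt N\,\alpha(q)\le CnV^{-(a+1)/2}\cdot\frac{(\log n)^{(a+2)/2}}{V^{1/4}}.\tag{14}
$$

This is summable by (8), since $V\ge cv\ge cn^{1/(a+1)}$. Thus, a.co., $\sum_jB_j\le C\log n$ for all $2N$ choices. Multiplying by $q$ finishes the proof. ∎

**Proof of Lemma 4.** Put $f^r=K(D/r)g$ and $f^0=0$. These functions are nondecreasing in $r$ and bounded by $K(D/h)$. The map $r\mapsto\mathbb Ef^r$ is continuous on $[0,h]$, because $K$ has at most countably many jumps and $D$ has no atom in $[0,h]$. With $N=\lceil\sqrt v\rceil$, we can therefore choose $0=r_0\le\dots\le r_N=h$ so that consecutive means differ by at most $p/N$. For $r_{t-1}\le r\le r_t$,

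$$
\nu(f^{r_{t-1}})-np/N\le\nu(f^r)\le\nu(f^{r_t})+np/N.
$$

By Lemma 2(ii), $np/N\le C\sqrt v$, and Lemma 3 applies to $f^{r_1},\dots,f^{r_N}$ with $V=v$. The claim follows because $\sqrt{v\log n}=k\varepsilon$. ∎

**Proof of Lemma 5.** Take $\delta=\lambda^{-m}$, where the integer $m$ satisfies $\rho^{-m}<\theta$. The counts $\#\{i:D_i<h\}$ and $\#\{i:D_i<\delta h\}$ have means $k/\theta$ and $(\rho^{-m}/\theta+o(1))k$. In particular $\phi(\delta h)<k/n$. By Lemmas 2 and 3 with $V=w$, the counts deviate from their means by at most $C\sqrt{w\log n}=o(k)$ a.co. So the first exceeds $k$ and the second is below $k$, which gives $\delta h\le\hat h\le h$.

By (5), the count $\#\{i:|Y_i-y|\le s\}$ has mean at least $l+n\varepsilon$. By Lemmas 2 and 3 with $V=n$, its deviation is at most $C\sqrt{n\log n}$ a.co. This is $o(n\varepsilon)$, since $n\tau_n\ge cn/k\to\infty$. Hence $\hat\ell\le s$ a.co. ∎

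## 4. Discussions and Comments

### 4.1. On the Simplification

The Fuk–Nagaev inequality, whose proof in [3] uses a coupling, is replaced by (13) and two applications of Markov's inequality. The same lemma locates both bandwidths and controls all the kernel sums. The bias needs only two conditional expectations. The denominator is bounded below by writing it as a variance, with no integration by parts.

The vector form of Lemma 1 serves only to allow every $\kappa$ in (8). The scalar inequality, applied to each coordinate, gives $N$ in place of $\sqrt N$ in (14). That already proves Theorem 1 when $\kappa\ge(a+2)/2$.

### 4.2. On the Hypotheses

The series printed as condition (8) of [2] has general term at least $n\tau_n^{-(a+1)}$ times a power of $\log n$. Lemma 2(i), which does not use (8), gives $\tau_n^{a+1}\le Cn$. That series therefore always diverges.

The role of the condition in [2] is to make the polynomial term of the Fuk–Nagaev inequality summable. For summands bounded by one and a threshold $t$, this term is $nr^{-1}(r/t)^{a+1}$. With $t=\sqrt{v\log n}$ and the choice $r=(\log n)^2$ of [2], it equals

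$$
n\,(k^2\tau_n)^{-(a+1)/2}(\log n)^{(3a-1)/2}.
$$

This is the general term of our condition (8) with $\kappa=(3a-1)/2$.

The next two examples show that (5) cannot be omitted and that the other natural rescaling, $n^2\tau_n$ in place of $k^2\tau_n$, gives a false statement. In both, $X$ is uniform on $[0,1]$, $x=0$, $Y$ is independent of $X$, $K(t)=(1-t)_+$, and $H$ is the standard normal distribution function.

**Example 1.** Take independent observations, $k=\lceil\sqrt n\rceil$ and $y=2$, and let $Y$ have a continuous density supported in $[0,1]$. All conditions except (5) hold with $a=9$. Since $\hat\ell\ge1$, the variables $H((y-Y_i)/\hat\ell)$ are at most $H(2)$. They are exchangeable and independent of the covariates.

The proof of (10) does not use (5). It gives an event depending only on the covariates, with probability tending to one, on which $\tilde F$ is bounded and its weights sum to one. Given this event, $\tilde F$ has mean at most $H(2)<1=F(y|x)$. So $\tilde F$ is not consistent.

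**Example 2.** Let $Y$ be standard normal and $y=0$. Take independent copies $Z'_j$ of $(X,Y)$, $j\in\mathbb Z$. Independently of them, take independent positive integers $L_j$ with $\mathbb P(L_j\ge t)=t^{-7}$ for $t=1,2,\dots$. Define

$$
T(i)=\min\{j:j\le i<j+L_j\},\qquad Z_i=Z'_{T(i)}.
$$

This sequence is stationary, and $\mathbb P(T(m)\le0)\le Cm^{-6}$. Outside that event, $(Z_i)_{i\ge m}$ agrees with the sequence built from the indices $j\ge1$ alone. Hence $\alpha(m)\le Cm^{-6}$, and (2) holds with $a=4$.

We have $\operatorname{Cov}(f_0,f_m)=\mathbb P(T(0)=T(m))\operatorname{Var}f$, so $\tau_n\asymp1/k$. Take $k=\lceil n^{1/7}\rceil$. Then (2)–(7) hold, and (8) holds with $n^2\tau_n\asymp n^{13/7}$ in place of $k^2\tau_n$.

An index $j\in\{1,\dots,n-k+1\}$ is used at least $k$ times in the sample if $T(j)=j$ and $L_j\ge k$. This has probability $k^{-7}\prod_{t\ge2}(1-t^{-7})\ge c/n$. Given $(L_j)$, each of the at most $n$ indices in use is equally likely to carry the covariate nearest to $x$. So, with probability at least $c/n$, the nearest covariate is repeated at least $k$ times.

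In that case all kernel weights vanish, and $\tilde F(y|x)=0$ while $F(y|x)=1/2$. Since $\sum1/n$ diverges, almost complete convergence fails.

### 4.3. Some Particular Cases

- **The independent case.**

**Corollary 1.** *Suppose that the observations are independent, that (3)–(7) hold, that $\int|t|\,dH(t)<\infty$ and that $k/\log n\to\infty$. Then*

$$
|\tilde F(y|x)-F(y|x)|=O(l/n)+O\big(\phi^{-1}(k/n)^{b_1}\big)+O_{a.co.}\big(\sqrt{\log n/k}\big).
$$

**Proof.** Here $\Gamma(f)\le n\mathbb Ef$, so $v\asymp k$ and we may take $w=k$. Condition (8) was used only to obtain $w\log n=o(k^2)$, $v/\log n\to\infty$ and the summability of (14). The first two now hold by assumption, and $\Delta_j=0$. ∎

- **Bounded local dependency.**

**Corollary 2.** *Under the conditions of Theorem 1, suppose that $\sup_{i\ne j}\mathbb P(D_i<r,D_j<r)\le C\phi(r)^{(a+1)/a}$ for small $r$. Then the rate of Corollary 1 holds.*

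**Proof.** The off-diagonal covariances of the summands in $\tau_n$ are at most $C\min(p^{(a+1)/a},\alpha(|i-j|))$. By (12), $v\le Cnp$, that is, $\tau_n\le C/k$. ∎

- **The local constant method.**

**Corollary 3.** *Under the conditions of Theorem 1, its conclusion also holds for the estimator $\sum_iK(D_i/\hat h)H((y-Y_i)/\hat\ell)\big/\sum_iK(D_i/\hat h)$.*

**Proof.** The error is $e_0/S_0$, and $S_0^2\ge S_0S_2\ge ck^2$ by (10). ∎

## 5. Conclusions and Perspectives

Under conditions (2)–(8), the rate stated in [2] follows from a covariance inequality, an exponential martingale and monotonicity. The result is pointwise in $x$ and $y$. The bound (14) has a factor $V^{-1/4}$ to spare, so (8) can be weakened, and it would be interesting to find the weakest condition that keeps the rate. Uniformity in $x$ is another natural question, since the kernel weights are not monotone in that variable.
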